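# Synthetic Data Generators Against Optimal Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential game of Bousquet, Livni and Moran, a generator proposes distributions, and a discriminator answers each one with a test from a class $\mathcal D$ that tells it apart from the target. The tests may be chosen adversarially, and the number of rounds is then nearly linear in the dual Littlestone dimension $\ell^*$. We ask what happens when the discriminator must return a *best* test, as in the usual idealization of adversarial training.

We prove that the foolable classes are still exactly the Littlestone classes, but that the quantitative theory is very different. At any fixed accuracy below $1/2$, the smallest possible round complexity is $\Theta(\log\ell^*/\log\log\ell^*)$ for deterministic generators and $\Theta(\log\log\log\ell^*)$ for randomized ones. The lower bounds hold for every class.

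## 1 Introduction

A synthetic data generator must produce a distribution $q$ that no test in a class $\mathcal D\subseteq\{0,1\}^{\mathcal X}$ can distinguish from an unknown target $p$. Writing $p(d)=\mathbb E_{x\sim p}[d(x)]$, its error is
$$\mathrm{IPM}_{\mathcal D}(p,q)=\sup_{d\in\mathcal D}|p(d)-q(d)|.$$
Bousquet, Livni and Moran [6] model adversarial training as a game in which the generator never sees $p$. It submits candidates, and each candidate with error above $\epsilon$ is answered by a test witnessing that error. They show that boundedly many rounds suffice exactly when $\mathcal D$ has finite Littlestone dimension. For fixed $\epsilon<1/2$, the number of rounds lies between $\ell^*/2$ and $O(\ell^*\log\ell^*)$.

Their lower bound uses a discriminator that chooses its tests to be uninformative. A discriminator in a generative adversarial network has a different aim. It is trained to maximize its advantage, and the standard analysis assumes that it succeeds [10]. This suggests a question:

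> Which classes can be fooled, and how quickly, if the discriminator always returns a test of maximum advantage?

One might expect many more classes to become foolable. Take thresholds on $\{1,\dots,N\}$. The hard targets in [6] are point masses, which force a binary search. But if the generator submits the uniform distribution, the best test against a point mass at $x$ is a threshold located exactly at $x$. The generator then wins in the second round, whatever $N$ is.

We show that nevertheless no new class becomes foolable, even for randomized generators. We also determine how much faster fooling can become. The table gives the smallest round complexity among classes of dual Littlestone dimension at least $\ell$, for fixed $\epsilon<1/2$.

| Discriminator | Generator | Rounds |
|---|---|---|
| arbitrary [6] | deterministic or randomized | $\tilde\Theta(\ell)$ |
| optimal | deterministic | $\Theta(\log\ell/\log\log\ell)$ |
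| optimal | randomized | $\Theta(\log\log\log\ell)$ |

Best responses appear in much earlier work. Approximate ones drive iterative data release [11]. Assos et al. [3] give upper bounds for solving games of bounded Littlestone-type dimension with best-response oracles, and Arora et al. [2] show that alternating best responses need not converge. Angluin and Dohrn [1] study a related restriction of the adversary, equivalence queries with random counterexamples. We know of no earlier lower bound for the fooling game with optimal tests that covers all classes and all generators.

A best test is, up to sign, a subgradient of $q\mapsto\mathrm{IPM}_{\mathcal D}(p,q)$, so our problem is also one of first-order oracle complexity [13]. The classical lower bounds there let the adversary design the objective. Here the norm is fixed, arbitrary and known to the generator, and only its center $p$ is hidden. In particular, the adversary cannot confine itself to a convenient subclass, because any test in $\mathcal D$ may turn out to be the best one. This is the main difficulty in our lower bounds, and it is the source of the speedups in our upper bounds.

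## 2 Preliminaries

We identify tests with subsets of $\mathcal X$. Throughout, $\mathcal X$ is countable, and $\mathcal D$ is closed under complements and closed in the product topology. Taking these closures changes neither the IPM nor the dual Littlestone dimension.

For a finite signed measure $f$, the map $d\mapsto f(d)$ is continuous. Hence it has a lexicographically first maximizer on every nonempty closed subfamily of $\mathcal D$, which we call the *first maximizer*. All subfamilies used below are defined by conditions on finitely many points, and so are closed.

**Dimensions.** A *shattered tree* of depth $\ell$ is a complete binary tree with a test at each internal node and a point at each leaf. The test at a node must contain all leaves below its right child and none below its left child. The *dual Littlestone dimension* $\ell^*$ is the supremum of such depths. It is finite if and only if the Littlestone dimension is (see [6, Corollary 2]).

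We write $v$ for the VC dimension of $\mathcal D$, and $v^*$ for the VC dimension of the points viewed as functions on $\mathcal D$. We use two published facts.

- **Assouad [4].** $v^*<2^{v+1}$.
- **Haussler [12].** Let $\pi$ be a distribution on $\mathcal D$ and $0<\delta\le1$. In the pseudometric $\pi\{d:d(x)\ne d(y)\}$, the domain is covered by at most $e(v^*+1)(2e/\delta)^{v^*}$ balls of radius $\delta$.

A test *cuts* a set if it is not constant on it. Two sets are *separated* if some test contains one and is disjoint from the other.

## 3 Problem Setup

Both players know $\mathcal D$ and $\epsilon$. The target $p$ is fixed in advance and is known only to the discriminator. In round $t$ the generator submits a distribution $p_t$, and it wins if $\mathrm{IPM}_{\mathcal D}(p,p_t)\le\epsilon$. Otherwise it receives a test $d_t$ whose *advantage* $p(d_t)-p_t(d_t)$ exceeds $\epsilon$. Following [6], $\mathcal D$ is *Sequential-Foolable* if for every $\epsilon$ some generator always wins within $\mathrm{poly}(1/\epsilon)$ rounds.

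**Definition 1 (Optimal discriminator).** A discriminator is *optimal* if each test it returns has maximum advantage. The *canonical* discriminator returns the first maximizer.

**Definition 2 (Round complexity).** $T_{\rm det}(\mathcal D,\epsilon)$ is the least $T$ such that some deterministic generator wins within $T$ rounds against every target and every optimal discriminator. $T_{\rm rand}(\mathcal D,\epsilon)$ is defined in the same way for randomized generators, which must win with probability at least $1/2$.

Below, constants in asymptotic notation may depend on $\epsilon$ and on nothing else.

## 4 Results

**Theorem 1 (Characterization).** The following are equivalent.

1. $\mathcal D$ is Sequential-Foolable.
2. $T_{\rm det}(\mathcal D,\epsilon)$ is finite for some $\epsilon<1/2$.
3. $T_{\rm rand}(\mathcal D,\epsilon)$ is finite for some $\epsilon<1/2$.
4. $\mathcal D$ has finite Littlestone dimension.

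The implications $1\Rightarrow2\Rightarrow3$ are immediate, and $4\Rightarrow1$ is [6, Corollary 2]. The new implication $3\Rightarrow4$ follows from Theorem 3 below. By [6] and Ghazi et al. [9], condition 4 is also what characterizes differentially private synthetic data generation.

**Theorem 2 (Deterministic generators).** Fix $0<\epsilon<1/2$ and let $\ell$ be sufficiently large.

1. Every class with $\ell^*\ge\ell$ has $T_{\rm det}(\mathcal D,\epsilon)=\Omega(\log\ell/\log\log\ell)$. This remains true if the discriminator also reveals the exact value of $\mathrm{IPM}_{\mathcal D}(p,p_t)$.
2. Some finite class with $\ell^*\ge\ell$ has $T_{\rm det}(\mathcal D,\epsilon)=O(\log\ell/\log\log\ell)$.

**Theorem 3 (Randomized generators).** Fix $0<\epsilon<1/2$ and let $\ell$ be sufficiently large.

1. Every class with $\ell^*\ge\ell$ has $T_{\rm rand}(\mathcal D,\epsilon)=\Omega(\log\log\log\ell)$.
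2. Some finite class with $\ell^*\ge\ell$ has $T_{\rm rand}(\mathcal D,\epsilon)=O(\log\log\log\ell)$.

Both lower bounds hold against the canonical discriminator, so they do not rely on adversarial tie-breaking. Both upper bounds hold however ties are broken. The restriction $\epsilon<1/2$ is necessary: for thresholds on $\{1,\dots,N\}$, the uniform distribution on the two endpoints is within $1/2$ of every target.

**The value of randomness.** The lower bound in [6] averages over a random target, so against arbitrary discriminators randomness saves at most a logarithmic factor. Against optimal ones the saving can be doubly exponential, as Theorem 2(1) applied to the class of Theorem 3(2) shows.

**Larger classes can be easier.** Consider the $\ell$ coordinates of $\{0,1\}^\ell$ and their complements. Once its coins are fixed, a $T$-round generator has at most $(2\ell)^T$ possible submissions, and each wins against at most one point mass. Hence $T_{\rm rand}=\Omega(\ell/\log\ell)$. Yet this class can be embedded in the class of Theorem 3(2), as we note at the end of Section 7.3.2. Adding points and tests can therefore reduce the round complexity from nearly linear to triply logarithmic.

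## 5 Discussion

One attraction of the sequential model is that the generator sees the data only through tests. The authors of [6] caution that these tests could still leak information. Theorem 3(2) shows how much can leak from a discriminator that does nothing but maximize its advantage. By randomizing its submissions, the generator extracts a weighted random sample from the target. If the target is the empirical distribution of a training set, the sampled points are training examples.

Theorem 1 limits what such leakage can achieve. A bounded number of independent samples would suffice to fool any VC class. So when a VC class has infinite Littlestone dimension, no enlargement of it allows independent samples to be extracted from every target in a bounded number of rounds.

Our upper bounds concern the dependence on $\ell^*$ only. They use specially constructed classes, and their constants grow quickly as $\epsilon\to0$. We leave open the joint dependence on $\ell^*$ and $\epsilon$, and whether Theorem 3(1) survives when the discriminator also reveals the value of the IPM.

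## 6 Technical overview: hiding from a best response

The lower bounds start from one observation: adding mass inside a best test keeps it best. We put a small amount of target mass, which we call a *mask*, on a large set. The mask is chosen so that the best test contains much of that set. The remaining mass can then be placed in the intersection without affecting the answer. Each round uses one mask.

There is a competing effect. The generator may make small tests cheap, and then a concentrated target is exposed by a small test around it. The adversary must therefore hide the *size* of the target's support as well as its location. In each round it narrows the logarithm of this size to a window on which the cost of tests is nearly constant. The window starts with length $\ell$ and shrinks by a factor $O(T)$ per round, which gives Theorem 2(1).

Against a randomized generator, the masks must be chosen without seeing the submissions. If $v^*$ is small, we place them on a random nested sequence of sets that any fixed test is unlikely to cut. If $v^*$ is large, there is a large shattered set, and we hide the weights of its points instead. As one weight varies, a round has at most three possible answers. This is too few to determine the order of magnitude of that weight.

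For the upper bounds, view $p_t(d)$ as the price of the test $d$. An optimal discriminator then answers a demand query, in the sense of auction theory [5]. With prices depending on depth in a tree, the generator can search over depths rather than over leaves. With independent random prices on points, the discriminator buys exactly the points whose mass exceeds their price. This is the threshold sampling of Duffield, Lund and Thorup [8]. We need a sample of size $\mathrm{polylog}\,\ell$. Its weights range over $O(\log\log\ell)$ scales, and a simultaneous binary search finds them all in $O(\log\log\log\ell)$ rounds.

## 7 Proofs

### 7.1 Preliminaries

**Lemma 1 (Masking).** Let $d^\circ$ be the first maximizer of a signed measure $f$ over a closed family $\mathcal F\subseteq\mathcal D$. Let $\mu\ge0$ be supported in $d^\circ$. If the first maximizer $d$ of $f+\mu$ over $\mathcal D$ belongs to $\mathcal F$, then $d=d^\circ$.

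*Proof.* We have $f(d)\le f(d^\circ)$ and $\mu(d)\le\mu(d^\circ)$, and optimality of $d$ forces equality in both. Thus both tests are maximizers in both problems, and neither can strictly precede the other. ∎

**Lemma 2 (Separated sets).** Let $Y$ be a set of leaves of a shattered tree of depth $\ell$, and let $K\ge2$. If $|Y|\ge2\ell rK$, then $Y$ contains $r$ pairwise separated sets of size $K$.

*Proof.* Call a node full if at least $K$ points of $Y$ lie below it. Let $J$ be the number of full nodes with no full child. There are at most $J\ell$ full nodes, and each point of $Y$ lies below a non-full child of a full node. Hence $|Y|\le2KJ\ell$, so $J\ge r$. The leaves below any two of these $J$ nodes are separated by the test at their lowest common ancestor. ∎

**Conventions for the lower bounds.** We play the canonical discriminator. Its tests do not depend on $\epsilon$, so we may assume $1/4\le\epsilon<1/2$. For a horizon $T$, put
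$$\gamma=\tfrac12-\epsilon,\qquad \eta=\frac{\gamma}{2T}.$$
We will use targets of the form $p=\sigma+(1-T\eta)\nu$, where $\sigma\ge0$ has mass $T\eta$ and $\nu$ is a distribution. Since $T\eta\le1/8$ and $1-T\eta>2\epsilon$, they satisfy:

- **(F1)** A test with advantage above $\epsilon$ has $\nu(d)>1/8$.
- **(F2)** If two targets share $\sigma$ and their distributions $\nu$ have separated supports, no submission wins against both.

A deterministic generator is a map from sequences of tests to distributions, extended arbitrarily to sequences that cannot occur. To rule out randomized generators, it suffices to give a random target against which every deterministic generator wins with probability less than $1/2$.

**Guessing in the upper bounds.** We allow a generator to make $O(1)$ guesses, each among $O(1)$ options. It implements them by exploring all options depth first. It abandons a branch when a step cannot be carried out or when the branch exceeds the bounds proved for correct guesses. The game ends at the first winning submission, so guessing costs only a constant factor. We therefore analyze only the branch on which all guesses are correct.

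### 7.2 Proof of Theorem 2

#### 7.2.1 Lower bound

Let $T=\lfloor\log\ell/(3\log\log\ell)\rfloor$ and $Q=\lceil4/\eta\rceil$. For large $\ell$ we have $Q^T\le\sqrt\ell$. Fix a deterministic generator. We first construct answers $d_1,\dots,d_T$, and then a target for which they are the canonical answers.

**The answers.** We maintain a measure $\sigma_t$ of mass $t\eta$, a set $Y_t$, and reals $a_t<b_t$ with $|Y_t|\ge2^{b_t}$. Initially $\sigma_0=0$, $a_0=0$, $b_0=\ell$, and $Y_0$ is the set of leaves of a shattered tree of depth $\ell$.

Let $p_t$ be the submission that follows $d_1,\dots,d_{t-1}$, and put $g=\sigma_{t-1}-p_t$. For $s\le b_{t-1}-1$ define
$$G(s)=\max\{g(d):|d\cap Y_{t-1}|\ge2^s\}.$$
The family is nonempty because $\mathcal D$ is closed under complements. The function $G$ is nonincreasing, with values in $[-1,1]$. Divide $[a_{t-1},b_{t-1}-1]$ into $Q$ equal intervals. One of them, say $[a,b]$, has $G(a)-G(b)\le\eta/2$.

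Let $d'$ attain $G(b)$, and let $\mu_t$ be the uniform measure of total mass $\eta$ on $U=d'\cap Y_{t-1}$. Let $d_t$ be the first maximizer of $g+\mu_t$ over
$$\mathcal F_t=\{d:|d\cap Y_{t-1}|\ge2^a\}.$$
Since $d'\in\mathcal F_t$, we have $G(a)+\mu_t(d_t)\ge G(b)+\eta$. So $d_t$ contains at least half of $U$. Set
$$\sigma_t=\sigma_{t-1}+\mu_t,\qquad Y_t=d_t\cap U,\qquad a_t=a,\qquad b_t=b-1.$$
By induction, $b_t-a_t\ge\ell/Q^t-4\ge\sqrt\ell-4$, so the construction continues for $T$ rounds.

**The target.** Let $K=\lceil8\cdot2^{a_T}\rceil$. Then $|Y_T|/K\ge2^{\sqrt\ell-4}/9\ge2\ell(T+1)$ for large $\ell$. Lemma 2 gives $T+1$ pairwise separated subsets of $Y_T$ of size $K$. By (F2), for one of them, say $P$, none of $p_1,\dots,p_T$ wins against
$$p=\sigma_T+(1-T\eta)\,\mathrm{Unif}(P).$$

Let $d$ be the canonical answer to $p_t$. By (F1), $|d\cap P|>K/8\ge2^{a_t}$, so $d\in\mathcal F_t$. Moreover $p-\sigma_t$ is nonnegative and supported in $Y_t\subseteq d_t$. Lemma 1 gives $d=d_t$. Thus the constructed play is the actual play, and the generator does not win.

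Finally, the value of the IPM in round $t$ is $(\sigma_t-p_t)(d_t)+1-t\eta$. It is known when $d_t$ is constructed, so it can be given to the generator as well. ∎

#### 7.2.2 Upper bound

We begin with a one-dimensional search that beats bisection.

**Lemma 3.** Let $\phi:\{0,\dots,\ell\}\to[0,\infty)$ be unknown, with minimum $0$. A query is a nonincreasing function $c:\{0,\dots,\ell\}\to[0,1]$, and its answer is any minimizer of $\phi+c$. With $O(\log\ell/\log\log\ell)$ queries, one can find an answer $k$ such that $\phi(k)\le1$ and $\phi(j)\ge1/4$ for all $j>k$.

*Proof.* Every answer has $\phi(k)\le1$. Put $F(j)=\min_{i\ge j}\phi(i)$ and $F(\ell+1)=\infty$. To *probe* $j$, query $c(i)=\frac14\mathbf 1[i<j]$. An answer at least $j$ certifies $F(j)\le1/4$, and an answer below $j$ certifies $F(j)\ge1/4$.

Let $\Gamma=\lceil\sqrt{\log\ell}\rceil$. Maintain integers $a<b$ with $F(a)\le1/4\le F(b)$, starting from $0$ and $\ell+1$. In each iteration, query
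$$c(i)=1\quad(i<a),\qquad c(i)=\frac{\max\{b-i,0\}}{2(b-a)}\quad(i\ge a).$$
Some $i\ge a$ has $\phi(i)+c(i)\le3/4$, so the answer $k$ is at least $a$. Return $k$ if $k+1\ge b$, or if probing $k+1$ certifies $F(k+1)\ge1/4$. Otherwise let $j=\min\{b,\,k+1+\lceil(b-a)/\Gamma\rceil\}$.

- If $j=b$, or probing $j$ certifies $F(j)\ge1/4$, replace $(a,b)$ by $(k+1,j)$. The new length is at most $\lceil(b-a)/\Gamma\rceil$.
- Otherwise replace $a$ by $j$. Optimality of $k$ gives $F(j)\ge\phi(k)+c(k)-c(j)\ge F(a)+1/(2\Gamma)$.

The second case occurs at most $\Gamma/2$ times. After $\lceil\log_\Gamma(\ell+1)\rceil$ occurrences of the first, the length is $1$ and the next iteration returns. ∎

**The class.** The domain is a forest of two rooted trees. One is a complete binary tree of depth $\ell$. The other is a path $z_{-1},z_0,\dots,z_\ell$ rooted at $z_{-1}$. Each point counts as its own ancestor and descendant.

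For a node $u$ of the binary tree, at depth $|u|$, let $d_u$ consist of the descendants of $u$ and the descendants of $z_{|u|}$. The class consists of these tests and their complements. Placing at each internal node the test of its right child shows that $\ell^*\ge\ell$.

**The generator.** Set
$$\lambda=\epsilon/12,\qquad J=\lfloor4/\epsilon\rfloor+1,\qquad \lambda_i=8^{-i}\lambda,\qquad \xi=\lambda_J/6.$$
The generator keeps a set $K$ of marked points, initially the two roots. Let $\bar p_K$ be obtained from $p$ by moving each point's mass to its nearest marked ancestor. Let $R_K(u)$ be the set of points of $d_u$ whose nearest marked ancestor is outside $d_u$. Then $p(d_u)-\bar p_K(d_u)=p(R_K(u))$. Define
$$f_K(u)=p(d_u)-(1-\lambda)\bar p_K(d_u),\qquad \Phi_K=\max_u f_K(u)\in[0,1].$$
Marking more points can only decrease $f_K(u)$, and
$$p(R_K(u))\le f_K(u)\le p(R_K(u))+\lambda.\tag{1}$$

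Play proceeds in phases, each with stages $i=1,\dots,J$. In stage $i$, the generator guesses a distribution $q$ on $K$ within total variation distance $\xi$ of $\bar p_K$, and submits it. If this does not win, then $\Phi_K\ge\epsilon-\xi\ge\epsilon/2$.

The generator next runs the search of Lemma 3. To query $c$, it submits $(1-\lambda)q+\pi$. Here $\pi$ has mass $\lambda$ on the path and satisfies $\pi(\{z_j,\dots,z_\ell\})=\lambda_ic(j)$ for $j\ge0$.

Put $\tilde f(u)=p(d_u)-(1-\lambda)q(d_u)$, which is within $\xi$ of $f_K(u)$. The advantage of $d_u$ is $\tilde f(u)-\lambda_ic(|u|)$. Every complement has advantage at most $\lambda$, while some $d_u$ has advantage at least $5\lambda$. So the answer is a test $d_u$, where $u$ maximizes $\tilde f$ at its depth and $|u|$ minimizes $\phi+c$ for
$$\phi(j)=\Bigl(\max_u\tilde f(u)-\max_{|u|=j}\tilde f(u)\Bigr)\Big/\lambda_i.$$
The search therefore produces a node $u_i$ with
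$$f_K(u_i)\ge\Phi_K-\lambda_i-2\xi,\qquad f_K(u)\le\Phi_K-\lambda_i/4+2\xi\quad\text{whenever }|u|>|u_i|.\tag{2}$$
The generator marks $u_i$ and $z_{|u_i|}$, and the stage ends.

**Analysis.** We claim that every completed phase lowers $\Phi_K$ by at least $\xi$. Suppose not, and let $K_i$ be the marked set at the start of stage $i$. For $i<j$,
$$f_{K_i}(u_j)\ge f_{K_j}(u_j)\ge\Phi_{K_i}-\lambda_j-3\xi>\Phi_{K_i}-\lambda_i/4+2\xi.$$
By (2), $|u_j|\le|u_i|$. Hence any point of $d_{u_i}\cap d_{u_j}$ has an ancestor inside $d_{u_j}$ that was marked in stage $i$. Such a point is not in $R_{K_j}(u_j)$.

The $J$ sets $R_{K_i}(u_i)$ are thus pairwise disjoint. By (1) and (2), each has mass at least $\epsilon/2-3\lambda=\epsilon/4$. This contradicts $J>4/\epsilon$ and proves the claim.

So at most $1/\xi$ phases are completed. The numbers of stages, marked points and options per guess depend only on $\epsilon$, and each stage takes $O(\log\ell/\log\log\ell)$ rounds. ∎

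### 7.3 Proof of Theorem 3

#### 7.3.1 Lower bound

The bound follows from two propositions.

**Proposition 1.** If $T_{\rm rand}(\mathcal D,\epsilon)\le T$, then $v\le\exp(\exp(O(T)))$.

**Proposition 2.** Suppose $T_{\rm rand}(\mathcal D,\epsilon)\le T$ and $v^*<\infty$. Let $Q=\lceil2^{14}T^3/\gamma\rceil$. Then every positive integer $\ell\le\ell^*$ satisfies
$$\ell<(v^*+2)^{3Q^T}\log_2(200\,\ell T).$$

Indeed, Proposition 1 and Assouad's inequality give $\log(v^*+2)\le\exp(\exp(O(T)))$. Since $Q^T=\exp(O(T\log(2T)))$, Proposition 2 yields $\ell^*\le\exp(\exp(\exp(O(T))))$. This is Theorem 3(1).

**Proof of Proposition 1.** Put $\beta=\gamma/(24T)$, $n=\lceil3^T/\beta\rceil$ and $m=\lceil\beta^{-2n}\rceil$. Then $m\le\exp(\exp(O(T)))$. Suppose that $x_0,\dots,x_m$ are shattered.

Draw independent weights $\omega_1,\dots,\omega_m$. For $j=1,\dots,n$, each weight equals $\beta^{2j}$ with probability
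$$\frac{1-\gamma/2}{mn\beta^{2j}},$$
and it is $0$ with the remaining probability. The sum $W$ of the weights has mean $1-\gamma/2$ and variance at most $\beta^2$. By Chebyshev's inequality, the event $E=\{1-\gamma\le W\le1\}$ has probability at least $7/8$. Let
$$p=(1-W)\delta_{x_0}+\sum_{i\ge1}\omega_i\delta_{x_i}.$$
Our random target is $p$ conditioned on $E$.

Fix a deterministic generator. Whether or not $E$ holds, define $p_1,\dots,p_T$ by always answering with the first maximizer of $p-p_t$, ignoring wins. If some distribution on $\{x_0,\dots,x_m\}$ is within IPM distance $\epsilon$ of $p_t$, let $q_t$ be one, chosen as a function of $p_t$. Otherwise let $q_t=\delta_{x_0}$.

For distributions on a shattered set, the IPM is the total variation distance. So if $E$ holds and $p_t$ wins, then $p$ and $q_t$ have common mass at least $1-2\epsilon=2\gamma$. At most $\gamma$ of it is at $x_0$, and therefore
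$$S_t:=\sum_{i\ge1}\min\{\omega_i,q_t(x_i)\}\ge\gamma.$$

We now bound $\mathbb E S_t$. Fix all weights except $\omega_i$. The advantage of $d$ is affine in $\omega_i$, with slope $d(x_i)-d(x_0)\in\{-1,0,1\}$. Among tests of a given slope, the first maximizer does not depend on $\omega_i$. Hence each submission has at most three possible answers, and $q_t(x_i)$ takes at most $3^T$ values as $\omega_i$ varies.

For all $\omega,y\ge0$,
$$\min\{\omega,y\}\le\beta\omega+\beta y+\omega\,\mathbf 1[\beta y<\omega<y/\beta].$$
For each $y$, at most one of the values $\beta^{2j}$ satisfies the indicator. Each such value contributes at most $1/(mn)$ to the expectation over $\omega_i$. Summing over $i$ gives
$$\mathbb E S_t\le2\beta+3^T/n\le3\beta.$$
By Markov's inequality, the generator wins with probability at most $(3\beta T/\gamma)/(7/8)=1/7$ given $E$. This contradicts $T_{\rm rand}\le T$, so $v\le m$. ∎

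For Proposition 2 we need random nested sets that tests rarely cut. The next lemma uses the packing argument behind spanning trees of low crossing number [7].

**Lemma 4.** Let $r,n$ be positive integers. Suppose that $\ell\le\ell^*$ and $\ell\ge(v^*+2)^n\log_2(4e\ell r)$. There are random finite sets $Y_0\supseteq\dots\supseteq Y_n$, with $|Y_n|=1$, such that the following hold conditionally on $Y_0,\dots,Y_i$.

1. Each fixed test cuts $Y_{i+1}$ with probability at most $1/r$.
2. $Y_{i+1}$ lies in a uniformly random one of $r$ pairwise separated subsets of $Y_i$.

*Proof.* Given $m$, let $K(m)=m\lceil e(v^*+1)(2emr)^{v^*}\rceil$, and let $P$ be any set of $K(m)$ points. For every distribution $\pi$ on tests, Haussler's bound gives $m$ points of $P$ in one ball of radius $1/(mr)$. A test that cuts these points distinguishes one of them from the center. This has $\pi$-probability at most $1/r$. There are finitely many traces on $P$, so the minimax theorem gives a distribution on $m$-subsets of $P$ that every test cuts with probability at most $1/r$.

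Put $m_n=1$ and $m_i=2\ell rK(m_{i+1})$. Then $m_i\le(4e\ell r\,m_{i+1})^{v^*+1}$, so
$$\log_2m_0\le(v^*+2)^n\log_2(4e\ell r)\le\ell.$$
Let $Y_0$ consist of $m_0$ leaves of a shattered tree of depth $\ell$. Given $Y_i$, take $r$ separated subsets of size $K(m_{i+1})$ from Lemma 2. Choose one uniformly, and draw an $m_{i+1}$-subset $Y_{i+1}$ of it as above. ∎

**Proof of Proposition 2.** Suppose the inequality fails for some $\ell$. Put $r=16T$ and $\rho=1/r$, so that $Q\ge32/(\eta\rho^2)$. Define $w_T=2$ and $w_{t-1}=Qw_t+1$. Then $n:=w_0\le3Q^T$, and Lemma 4 applies. We may assume that $\mathcal D$ contains the two constant tests, since they cut nothing and are never returned.

Let $\nu_i$ be the conditional law of the point of $Y_n$ given $Y_0,\dots,Y_i$. It is supported on $Y_i$. A test containing that point either contains or cuts $Y_{i+1}$. Hence for every test $d$,
$$\Pr[Y_{i+1}\subseteq d\mid Y_0,\dots,Y_i]\ge\nu_i(d)-\rho.\tag{3}$$

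*The target.* Independently of the sets, draw $e_1,\dots,e_T$ independently and uniformly from $\{0,\dots,Q-1\}$. Put $a_0=0$ and $a_t=a_{t-1}+1+e_tw_t$. The windows $[a_t,a_t+w_t]$ are nested. Define
$$\sigma_t=\eta\sum_{s=1}^t\nu_{a_s},\qquad p=\sigma_T+(1-T\eta)\,\nu_{a_T+1}.$$

*A simulated play.* Fix a deterministic generator. Let $p_t$ be its submission after $d_1,\dots,d_{t-1}$, and let $d_t$ be the first maximizer of $\sigma_t-p_t$ over
$$\mathcal F_t=\{d:\nu_{a_t}(d)\ge1-\rho\}.$$
By induction, $d_t$ depends only on $e_1,\dots,e_t$ and $Y_0,\dots,Y_{a_t}$. Let $d_t^*$ be the first maximizer of $p-p_t$ over $\mathcal D$. For each $t$ we bound three bad events.

*(i) The submission $p_t$ wins against $p$.* Condition on all the $e_s$ and on $Y_0,\dots,Y_{a_T}$. This fixes $p_t$ and $\sigma_T$. By (F2) and Lemma 4(2), the event has probability at most $\rho$.

*(ii) $Y_{a_t+1}\not\subseteq d_t$.* Since $d_t\in\mathcal F_t$, (3) bounds the probability by $2\rho$.

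*(iii) The submission $p_t$ does not win, and $d_t^*\notin\mathcal F_t$.* Call this event $B$. Put $g=\sigma_{t-1}-p_t$ and
$$G(i)=\max\{g(d):d\supseteq Y_i\}.$$
This sequence is nondecreasing, lies in $[-1,1]$, and is determined by the sets and $e_1,\dots,e_{t-1}$. The $Q$ windows among which $e_t$ chooses have disjoint interiors. Therefore
$$\mathbb E\,[G(a_t+w_t)-G(a_t)]\le2/Q.\tag{4}$$

A test attaining $G(a_t)$ contains the whole support of $p-\sigma_{t-1}$. On $B$, the test $d_t^*$ misses at least $\eta\rho$ of this measure. Its optimality thus implies
$$g(d_t^*)\ge G(a_t)+\eta\rho.$$
On $B$ we also have $\nu_{a_T+1}(d_t^*)>1/8$, by (F1).

Both $B$ and $d_t^*$ are determined by the $e_s$ and $Y_0,\dots,Y_{a_T+1}$. Conditionally on these, if $B$ holds, (3) shows that $Y_{a_T+2}\subseteq d_t^*$ with probability at least $1/8-\rho\ge1/16$. In that case $G(a_t+w_t)\ge g(d_t^*)$, because $a_T+2\le a_t+w_t$. Comparing with (4) gives $\Pr[B]\,\eta\rho/16\le2/Q$, so $\Pr[B]\le\rho$.

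With probability at least $1-4T\rho=3/4$, no bad event occurs in any round. Then $p-\sigma_t$ is nonnegative and supported in $Y_{a_t+1}\subseteq d_t$, and Lemma 1 gives $d_t^*=d_t$ for every $t$. So the simulated play is the actual play, and the generator does not win. This contradicts $T_{\rm rand}\le T$. ∎

#### 7.3.2 Upper bound

Set
$$\xi=\epsilon/100,\quad\lambda=\xi^2,\quad R=\lceil8/(\xi\lambda^2)\rceil,\quad N=2^\ell,\quad M=\lceil\log^2\ell\rceil,\quad\Delta=\lambda/N.$$
A *price* is a positive multiple of $\Delta$ that is at most $\lambda/2$. Terms $o(1)$ refer to $\ell\to\infty$ and are uniform in the target.

Fix a list of $6R\ell$ functions $h:[N]\to[R]$ such that any two distinct points collide under at most a $2/R$ fraction of them. A random list works with positive probability, by a Chernoff bound and a union bound. The fibers of these functions are called *buckets*. There are $O(\ell)$ buckets.

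**The class.** The domain contains $N^2$ disjoint copies $U_1,\dots,U_{N^2}$ of $[N]$, called *blocks*. A *query* is a tuple $\kappa=(i,j,B,c,s)$. Here $i\ne j$ index blocks, $B$ is a bucket, $c$ assigns a price $c_x$ to each $x\in B$, and $s\in\{+,-\}$. For every query, the domain also contains two *switch points* $\kappa^+$ and $\kappa^-$.

Write $c(A)=\sum_{x\in A}c_x$. For each query $\kappa$ and each $A\subseteq B$ with $|A|\le M$ and $c(A)\le\lambda$, the test $d_{\kappa,A}$ consists of:

- the set $([N]\setminus B)\cup A$ in $U_i$;
- the first $c(A)/\Delta$ points of $U_j$;
- all other blocks;
- the switch point of sign $s$ of every query other than $\kappa$.

The class consists of these tests and their complements. Its traces on a block include all initial segments, so $\ell^*\ge\ell$.

**The coins.** Let $\theta$ be the largest multiple of $\Delta$ not exceeding $\xi/M$. For large $\ell$, we have $\xi/(2M)\le\theta\le\lambda/8$. At the start, the generator independently draws a uniform function $h$ from the list, a uniform block index $j$, and uniform prices $c^0_x\in\{\Delta,2\Delta,\dots,\theta\}$ for all $x\in[N]$. It uses no other randomness. It also guesses the sign $s$ whose switch points have the larger total target mass.

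Consider $U_j$ together with the switch points of all queries with second entry $j$. These sets are disjoint for different $j$, so their expected target mass is at most $1/N^2$. With probability $1-o(1)$ this mass is at most $\Delta/3$, which we assume from now on.

Call a set *heavy* if its target mass exceeds $\epsilon/5$. We first show how to learn a given heavy block $U_i$, and then how to find the heavy blocks. Note that $i\ne j$. In the next two lemmas, $p(x)$ denotes the mass of the copy of $x$ in $U_i$.

**Lemma 5 (Simultaneous comparisons).** Let $\kappa=(i,j,B,c,s)$. Suppose that $B$ without its heaviest point has mass at most $\lambda/2$, and that $A^*=\{x\in B:p(x)>c_x\}$ has at most $M$ points. If the generator submits
$$\tfrac{1-\lambda}{2}(\delta_{\kappa^+}+\delta_{\kappa^-})+\lambda\,\mathrm{Unif}(U_j),$$
then every optimal answer is a test $d_{\kappa,A}$ with $|p(x)-c_x|\le\Delta/3$ for all $x\in A\triangle A^*$.

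*Proof.* Treating the heaviest point of $B$ separately gives $c(A^*)\le\lambda$ and $p(B\setminus A^*)\le\lambda$. So $d_{\kappa,A^*}$ is a test, and its mass under the submission is $c(A^*)$. The switch points of sign opposite to $s$ have target mass at most $(1-p(U_i))/2$. The advantage of $d_{\kappa,A^*}$ is therefore at least
$$1-\frac{1-p(U_i)}2-\frac\Delta3-2\lambda>\frac{1+\lambda}2.$$

A test belonging to another query contains exactly one of $\kappa^+,\kappa^-$, and so does its complement. The complement of $d_{\kappa,A}$ contains both. All these have advantage at most $(1+\lambda)/2$, so the answer is some $d_{\kappa,A}$.

Up to a constant independent of $A$, its advantage is $\sum_{x\in A}(p(x)-c_x)$ plus a term in $[0,\Delta/3]$ from the target mass on $U_j$. Comparing with $A^*$ gives $\sum_{x\in A\triangle A^*}|p(x)-c_x|\le\Delta/3$. ∎

**Lemma 6 (Learning a block).** For each heavy block $U_i$, there is an event of probability at least $1-3\xi-o(1)$, depending only on the coins and the target, on which the following holds. Given $i$, the generator can estimate $p(d\cap U_i)$ within $\epsilon/10$, for all $d\in\mathcal D$, in $O(\log\log M)$ rounds.

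*Proof.* We describe the event, then the procedure, and then bound the error.

*The event.* The sum of $p(x)p(y)$ over ordered pairs $x\ne y$ with $h(x)=h(y)$ has expectation at most $2/R$. A bucket contributes at least the square of its mass without its heaviest point. So, except with probability $8/(R\lambda^2)\le\xi$, all buckets of $h$ satisfy the mass condition of Lemma 5.

In such a bucket, apart from the heaviest point, the expected number of $x$ with $p(x)>c_x^0$ is at most $\lambda/(2\theta)\le\xi M$. By Chebyshev's inequality, with probability $1-o(1)$ all $R$ buckets also satisfy the size condition for the prices $c^0$.

Consider the threshold-sampling estimator
$$\tilde p(x)=\max\{p(x),\theta\}\cdot\mathbf 1[p(x)>c_x^0].$$
Its coordinates are independent and satisfy
$$|\tilde p(x)-p(x)|\le\theta,\qquad|\mathbb E\tilde p(x)-p(x)|\le\Delta,\qquad\mathrm{Var}\,\tilde p(x)\le\theta p(x).$$
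By Bernstein's inequality, its value on a fixed set deviates from its mean by more than $\xi/4$ with probability $e^{-\Omega(M)}$. This is small enough for a union bound over all $O(\ell)$ buckets. Kolmogorov's maximal inequality bounds the probability of such a deviation on any initial segment by $16\theta/\xi^2=o(1)$. The total bias is at most $N\Delta=\lambda$.

Hence, with probability $1-o(1)$, the estimator $\tilde p$ has error at most $\xi$ on all buckets, all initial segments and their complements. The trace of any test on $U_i$ differs from one of these sets in at most $M$ points. Since $M\theta\le\xi$, the error of $\tilde p$ on every trace is at most $2\xi$.

Finally, call $x$ *ambiguous* if $|p(x)-c_x^0|\le\Delta/3$. This has probability at most $\Delta/\theta$, and it implies $p(x)\le2\theta$. The sum of $\max\{p(x),\theta\}$ over ambiguous points therefore has expectation at most $2\lambda$. It is at most $\xi$ except with probability $2\xi$. Our event is that all of the above hold.

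*Sampling.* For each bucket of $h$, apply Lemma 5 with the prices $c^0$. Let $S$ be the union of the returned sets, and put
$$p'(x)=\max\{p(x),\theta\}\cdot\mathbf 1[x\in S].$$
The measures $p'$ and $\tilde p$ differ only at ambiguous points, so $\|p'-\tilde p\|_1\le\xi$. Each bucket of $h$ contains at most $M$ points of $S$. Every point outside $S$ has mass at most $\theta+\Delta/3<\lambda/2$.

*Weighing.* Choose prices $\theta=g_0<\dots<g_k=\lambda/2$ with consecutive ratios at most $1+\xi$ and $k=O(\log M)$. In each bucket of $h$, run a binary search over this grid for all points of $S$ simultaneously. In each query, a point of $S$ receives the price that its own search calls for, and every other point receives the price $\lambda/2$. Then $A^*\subseteq S\cap B$, so Lemma 5 applies, and every comparison is correct up to $\Delta/3$.

After $O(\log k)$ rounds per bucket, each $x\in S$ is in one of two cases. Either $p'(x)$ is known with relative error at most $2\xi$, or its search reached the top of the grid and $p(x)\ge\lambda/3$. At most $3/\lambda$ points are in the second case, and the generator guesses their masses with relative error at most $2\xi$.

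The resulting measure $\hat p$ satisfies $\|\hat p-p'\|_1\le2\xi(1+2\xi)\le3\xi$. Its error on every trace is at most $2\xi+\xi+3\xi<\epsilon/10$. ∎

There are fewer than $5/\epsilon$ heavy blocks. So the events of Lemma 6 hold for all of them with probability at least $0.85-o(1)>1/2$. Assume that they do.

**Finding the heavy blocks.** A *unit* is a block or a pair $\{\kappa^+,\kappa^-\}$. Let $D^+$ consist of all blocks and all positive switch points, and define $D^-$ likewise. Every test $d_{\kappa,A}$ is obtained from $D^+$ or $D^-$ by deleting points from three units: the two blocks named in $\kappa$ and its switch pair.

The generator guesses $p(D^+)$ and $p(D^-)$ within $\epsilon/10$. It keeps a list of heavy units, initially empty. For a listed block it has the estimates of Lemma 6. For a listed pair it guesses both masses within $\epsilon/10$.

It then submits any distribution $q$ that matches all these estimates within $\epsilon/10$ and gives each unlisted unit mass at most $\epsilon/5$. Such a distribution exists for large $\ell$. Keep $p$ on the listed units, and spread its remaining mass uniformly within each of the three kinds of unlisted points: block points, positive switch points and negative switch points.

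The distributions $p$ and $q$ differ by at most $\epsilon/5$ on $D^+$ and on $D^-$. They also differ by at most $\epsilon/5$ on the deleted part of any unit that is listed or is not heavy. So if the discriminator returns $d_{\kappa,A}$ or its complement, with advantage above $\epsilon$, one of the three units of $\kappa$ is heavy and unlisted. The generator guesses which, adds it to the list, obtains its estimates, and repeats.

There are fewer than $5/\epsilon$ heavy units, so the generator wins after $O(1)$ repetitions and $O(1)$ guesses. The total number of rounds is $O(\log\log M)=O(\log\log\log\ell)$. ∎

**A remark.** The proof uses only that there are $O(\ell)$ buckets and that they include the fibers of the listed functions. Identifying $[N]$ with $\{0,1\}^\ell$, we may add the $\ell$ coordinate sets as buckets. The restriction of the class to one block then contains the coordinate class of Section 4.
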